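# The Risk Exponent of Analytical LBISTA for Noiseless Block-sparse and MMV Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We study how fast the risk, that is the mean squared error, of unfolded block ISTA can decay with depth. Hauffen, Jung and Mücke proved a linear worst-case rate for Analytical LBISTA which, in the multiple measurement vector (MMV) problem, does not depend on the number $d$ of measurement vectors. Squaring the worst-case error bounds the risk. We show that the correct power is $d+2$.*

*We assume noiseless measurements, an incoherence condition, and blocks drawn uniformly from the unit ball on the worst support. False positives are allowed only in a bounded number of final layers with bounded weights. For the closed-form analytical weights and a nondegenerate dictionary, the optimal risk is at least a constant times the $(d+2)$-th power of the optimal worst-case error, and every smaller power is attained. A lower bound with exponent proportional to $d+2$ also holds for arbitrary untied weights.*

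*We further give explicit step sizes and thresholds, which need no training data. On large Gaussian matrices with $d$ fixed they attain the optimal rate asymptotically. If the worst-case rate is below $1/9$, they do so without false positives in any layer.*

## 1 Introduction

This paper relates the convergence speed of an unfolded thresholding algorithm to the block length of the signals it recovers. Gregor and LeCun [8] introduced unfolding by training the iterations of ISTA as the layers of a network. Chen et al. [3] proved linear convergence of such networks. Liu et al. [12] showed that the weight matrix can be computed in advance, so that only step sizes and thresholds remain to be learned. Linear convergence for block-sparse signals was obtained in [7, 13].

The closest work to ours is that of Hauffen, Jung and Mücke [10], who introduced Analytical LBISTA (ALBISTA). For $s$ active blocks and cross coherence $\mu$, their best bound on the error after $K$ layers is of order $((2s-1)\mu)^K$, and no layer produces a false positive. They also state a lower bound, modelled on [12], whose exponent involves an assumed lower bound on singular values of the layers. In the MMV problem neither exponent depends on the number $d$ of measurement vectors.

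We ask how far these results can be improved for the risk, which is the quantity minimized in training. Our answer rests on two observations. A network without false positives must map all sufficiently small signals to zero. If this happens below the level $\tau$, a random block in $\mathbb R^d$ is lost with probability $\tau^d$, at a cost of order $\tau^{d+2}$ in risk. All larger blocks suffer a thresholding bias of order $\tau$, which costs $\tau^2$. We show that the second cost can be removed by the choice of the scalar parameters alone.

In the noiseless model of Section 2 we prove the following.

- Theorem 1 gives explicit parameters that cancel the bias, down to the rate of the linear iteration on the true support.
- Theorem 2 bounds the risk from below for networks without false positives outside boundedly many final layers. It makes no assumption on singular values.
- Theorem 3 shows that $d+2$ is the exact power for the closed-form weights on nondegenerate dictionaries, when such final layers are allowed.
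- Theorem 4 shows that the parameters of Theorem 1 are asymptotically optimal for Gaussian MMV problems.

For $d=1$, the bias has been reduced by changing the architecture, through support selection [3], gates [17], error-based thresholds [11], or momentum with instance-dependent parameters [4]. We leave the architecture unchanged and use the same parameters for all signals.

Several ingredients are known. Geometrically decreasing thresholds come from homotopy methods [18]. Removing a bias order by order is the idea of Richardson extrapolation, see [2]. Nonconstant step sizes for unfolded algorithms are studied in [1, 14]. Random coefficients on an arbitrary support are the usual average-case MMV model, in which failure probabilities are known to decay exponentially in $d$ [6, 9]. To our knowledge, the step sizes (4) and the power $d+2$ are new.

### 1.1 Multiple Measurement Vector Problems

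In the MMV problem one observes $Y=AX$, where $A\in\mathbb R^{m\times n}$ has unit columns and $X\in\mathbb R^{n\times d}$ has few nonzero rows. Stacking the rows of $X$ gives $y=Dx$ with $D=A\otimes I_d$. The number of measurement vectors thus becomes the block length.

### 1.2 Block Sparsity

More generally, let $D\in\mathbb R^{md\times nd}$ with $m<n$ consist of blocks $D[1],\dots,D[n]$, each with $d$ orthonormal columns. A vector $x\in\mathbb R^{nd}$ has blocks $x[i]\in\mathbb R^d$, and its support is the set of $i$ with $x[i]\ne0$. We write $\|\cdot\|$ for the Euclidean and the spectral norm.

Fix $1\le s<n$. Let $\mathcal X(t)$ be the set of vectors with at most $s$ nonzero blocks, each of norm at most $t$. Throughout,
$$y=Dx^*,\qquad x^*\in\mathcal X(1).$$
Block soft thresholding at level $\alpha\ge0$ is
$$\eta_\alpha(x)[i]=\max\{0,\,1-\alpha/\|x[i]\|\}\,x[i],$$
where zero blocks stay zero. It is a proximal map and hence nonexpansive.

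## 2 Deep Unfolding and Learned BISTA

### 2.1 Learned BISTA

The most general network in [10] is untied LBISTA,
$$x^{(k+1)}=\eta_{\alpha_k}\big(W_kx^{(k)}+B_k^Ty\big),\qquad x^{(0)}=0.\tag{1}$$
ALBISTA is the special case
$$x^{(k+1)}=\eta_{\alpha_k}\big(x^{(k)}-\gamma_kB^T(Dx^{(k)}-y)\big),\tag{2}$$
in which $B$ is fixed and satisfies $B[i]^TD[i]=I_d$ for all $i$. The *closed-form weights* of [10, Theorem 3] minimize $\|B^TD\|_F$ under this constraint.

Put $G=B^TD$. Let $G_S$ be its principal block submatrix on $S$, and let $G_{i,S}$ be its $i$-th block row restricted to $S$.

**Definition 1.** We set
$$\delta=\max_{|S|\le s}\|I-G_S\|,\qquad \nu=\sqrt s\max_{|S|\le s,\ i\notin S}\|G_{i,S}\|,\qquad \rho=\delta+\nu .$$

**Assumption 1.** $\rho<1$.

With $\mu=\max_{i\neq j}\|B[i]^TD[j]\|$ we have $\delta\le(s-1)\mu$ and $\nu\le s\mu$. So Assumption 1 follows from $(2s-1)\mu<1$, which is the sparsity condition of [10] for the matrix $B$ at hand.

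### 2.2 Risk and False Positives

**Definition 2.** Layer $k$ is *clean* if, for every $x^*\in\mathcal X(1)$, the support of $x^{(k)}$ is contained in that of $x^*$.

Clean layers are part of the conclusion of the upper bound in [10], and a hypothesis of its lower bound.

**Definition 3.** A network with output $\hat x$ has *worst-case error* and *risk*
$$E=\sup_{x^*\in\mathcal X(1)}\|\hat x-x^*\|,\qquad R=\max_{1\le|S|\le s}\mathbb E_S\|\hat x-x^*\|^2 .$$
Under $\mathbb E_S$, the blocks of $x^*$ in $S$ are independent and uniform in the unit ball, and the others vanish.

Drawing $S$ from a fixed distribution that gives every support positive probability changes $R$ by at most a constant factor. Unlike [10, Assumption 2], we include supports of size one, and our lower bounds use them.

The choice $\gamma_k=1$, $\alpha_k=\nu\rho^k$ makes all layers clean, by Lemma 1 in Appendix A. After $K$ layers it gives
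$$E\le\sqrt s\,\rho^K,\qquad R\le s\rho^{2K}.\tag{3}$$
This is the argument of [10, 12] carried out in the Euclidean norm, and it is our baseline.

## 3 The Risk of Analytical LBISTA

### 3.1 Upper Bound

Thresholding moves each active block by $\alpha_k$ along its own direction. For $d=1$ this direction is a sign, which does not change under small errors. For $d\ge2$ it moves on a sphere and depends on the error, so the bias contains higher powers of $\alpha_k$ as well. A single sequence of step sizes treats these powers simultaneously.

**Theorem 1.** *Let Assumption 1 hold and let $\rho<\omega<1$. Consider ALBISTA with $K$ layers, step sizes*
$$\gamma_k=\frac1{1-q^{K-k}},\qquad k=0,\dots,K-1,\tag{4}$$
*and one of the following choices.*

*(I) $q=\omega$ and $\alpha_k=\omega^k$. Let $J$ be the number of integers $j\ge1$ with $2\omega^j>1-\rho/\omega$.*

*(II) For $\omega<1/9$: $q=\sqrt\omega$ and $\alpha_k=\omega^k+\kappa q^{K+k}$, where $\kappa=\frac{1+q}{q-3q^2}$. Let $J=0$.*

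*Then all layers except possibly the last $J$ are clean. Let $p>1$ satisfy $\omega^p>\delta$, and let $r$ be the smallest norm of a nonzero block of $x^*\in\mathcal X(1)\setminus\{0\}$. Then*
$$\|x^{(K)}-x^*\|\le C\sqrt s\,\omega^K\min\Big\{1,\frac{\sqrt s\,\omega^K}{r}\Big\}^{p-1},\tag{5}$$
*where $C$ depends only on $p,\omega,\delta,\rho$ and, if $J>0$, on $\|G\|$. Consequently, along this sequence of networks,*
$$\limsup_{K\to\infty}\|x^{(K)}-x^*\|^{1/K}\le\delta,\qquad \limsup_{K\to\infty}R^{1/K}\le\max\{\delta^2,\ \omega^{d+2}\}.\tag{6}$$

Appendix A contains the proof. The parameters depend on neither $p$ nor $d$. For example, with $q=1/2$ the last four step sizes are $\frac{16}{15},\frac87,\frac43,2$.

In terms of coherence, the rate on each fixed signal improves from $(2s-1)\mu$ to $(s-1)\mu$ in the whole range $(2s-1)\mu<1$. The gain is much larger when $\delta\ll\rho$, as it is for the random matrices of Section 4.

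### 3.2 Lower Bound

We need two constants, which are block versions of the cumulative coherence and of the exact recovery constant of Tropp [15].

**Definition 4.** For $b\in\mathbb R^{md}$, let $H_i(b)$ be the sum of the $s$ largest of the numbers $\|D[j]^Tb\|$, $j\ne i$. Let $\theta_0$ be the largest constant with
$$H_i(b)\ge\theta_0\|D[i]^Tb\|\quad\text{for all } i \text{ and } b .$$
Under Assumption 1, let
$$\theta=\max\big\{\|G_{i,S}G_S^{-1}w\|:\ |S|\le s,\ i\notin S,\ \|w[j]\|\le1\text{ for } j\in S\big\}.$$

Note that $\theta\le\nu/(1-\delta)<1$, and that $\theta_0$ does not depend on any weights.

As an example, let $D=A\otimes I_d$, where $A$ is an equiangular tight frame with coherence $\mu$. Then
$$\Big(\frac nm-1\Big)D[i]^Tb=\sum_{j\ne i}D[i]^TD[j]\,D[j]^Tb,\qquad \frac nm-1=(n-1)\mu^2 .$$
Hence the average of $\|D[j]^Tb\|$ over $j\neq i$ is at least $\mu\|D[i]^Tb\|$, and $\theta_0\ge s\mu$.

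**Theorem 2.** *Consider a network (1) with $K+J$ layers. Suppose that the first $K$ layers are clean, and that the last $J$ satisfy $\|W_k\|,\|B_k^TD\|\le\Gamma_0$. There is $c>0$, depending only on $J,\Gamma_0,n,d$ and equal to $1/3$ if $J=0$, such that the following hold.*

*(a) Whatever the weights of the first $K$ layers,*
$$R\ge c\Big(\frac{\theta_0}{1+\theta_0}\Big)^{(d+2)K}.$$

*(b) If the first $K$ layers have the form (2) and Assumption 1 holds, then*
$$R\ge c\Big(\frac{1-\delta}{\sqrt s}\,\theta^K\Big)^{d+2}.$$

*(c) If, in addition to the hypotheses of (b), $J=0$ and all step sizes lie in $[0,1]$, then*
$$R\ge\frac{(1-\delta)^2}{8s}\,\theta^{2K}.$$

The proof is in Appendix B. Part (a) covers all architectures of [10], with or without Kronecker structure. When $\theta_0>0$, no choice of their weights makes the exponent grow faster than linearly in $d$ for a given MMV matrix. Part (c) shows that the power $2$ in (3) reflects the step sizes and not just the analysis.

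### 3.3 The Exact Exponent

We now compare the best risk with the best worst-case error on the same dictionary. Fix $B$ and a number $\Gamma\ge2/(1-\rho)$.

**Definition 5.** Let $\mathcal E_K$ be the infimum of $E$ over all ALBISTA networks with $K$ clean layers. Let $\mathcal R_{K,J}$ be the infimum of $R$ over all ALBISTA networks with $K$ clean layers followed by $J$ layers with $|\gamma_k|\le\Gamma$.

**Theorem 3.** *Let $B$ be the closed-form weights and let Assumption 1 hold.*

*(a) For every $\varepsilon\in(0,1)$ there are $J$ and $C$ such that*
$$\mathcal R_{K,J}\le C\,\mathcal E_K^{\,d+2-\varepsilon}\quad\text{for all }K .$$

*(b) Suppose that the row space of $D$ contains no nonzero vector with at most $s$ nonzero blocks. Then for every $J$ there is $c>0$ such that*
$$\mathcal R_{K,J}\ge c\,\mathcal E_K^{\,d+2}\quad\text{for all }K .$$

The proof is in Appendix C. In the MMV problem with $m+s\le n$, the nondegeneracy condition in (b) holds for almost every $A$, because any $n-s$ columns then span $\mathbb R^m$.

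Theorem 3 holds for every $d$, and the term $\delta^2$ of (6) has disappeared. In exchange, its final layers are built from the eigenvalues of all the matrices $G_S$. Their number is independent of $K$ but can be very large.

## 4 Examples

### 4.1 Gaussian MMV Setting

Let $A$ have independent standard Gaussian columns, normalized to length one, and let $D=A\otimes I_d$ with $d$ fixed. Consider dimensions with
$$n>m,\qquad s\to\infty,\qquad n/s\to\infty,\qquad s\sqrt{\frac{2\log(n/s)}m}\to\rho_\infty\in(0,1).$$

**Theorem 4.** *Let $B=D$, or let $B$ be the closed-form weights and assume $n/(ms)\to\infty$. For every sufficiently small $\varepsilon>0$ there is $J=J(\rho_\infty,\varepsilon)$, with $J=0$ if $\rho_\infty<1/9$, such that the following holds with probability tending to one. For all sufficiently large $K$,*
$$(\rho_\infty-\varepsilon)^{K}\le\mathcal E_K\le(\rho_\infty+\varepsilon)^{K}$$
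*and*
$$(\rho_\infty-\varepsilon)^{(d+2)K}\le\mathcal R_{K,J}\le(\rho_\infty+\varepsilon)^{(d+2)K}.$$
*The upper bound on the risk is attained by the parameters of Theorem 1 with $\omega=\rho_\infty+\varepsilon/2$. Every ALBISTA network consisting of $K$ clean layers with step sizes in $[0,1]$ has $R\ge(\rho_\infty-\varepsilon)^{2K}$.*

The proof is in Appendix D.

### 4.2 Discussion

In this setting the step sizes (4) multiply the asymptotic gain in decibels per layer by $(d+2)/2$, compared with unit step sizes. They are indexed from the last layer backwards, so the network of depth $K$ is not the beginning of the network of depth $K+1$. This distinguishes them from the output of the layer-wise training used in [10].

The statements concern the decay for large depth. The constant in (5) depends on $p$, and we make no claim about the gain at small depth or under noise. The lower bounds do not cover thresholds that depend on the signal, as in [4, 11].

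## 5 Conclusion

For noiseless block-sparse recovery under Assumption 1, with closed-form weights and a nondegenerate dictionary, the optimal risk of ALBISTA has $d+2$ times the exponent of its optimal worst-case error. This is meant up to an arbitrarily small loss, and with a bounded number of final layers that need not be clean. On large Gaussian matrices, explicit parameters attain this exponent asymptotically, and all layers are clean if $\rho_\infty<1/9$. We do not know whether the exceptional final layers can be avoided for every $\rho_\infty<1$.

# Appendices

For vectors we write $|e|=\|e\|/\sqrt s$. A vector supported in $S$ is identified with its restriction to $S$. If $z$ has no zero block, $\operatorname{sgn}(z)$ is the vector with blocks $z[i]/\|z[i]\|$.

## A Proof of Theorem 1

**Lemma 1.** *Let $x^*$ have support $S$ with $|S|\le s$. An ALBISTA layer maps the error $e$ to $e^+=\eta_\alpha(x^*+(I-\gamma G)e)-x^*$. On vectors indexed by $S$, define the restricted layer*
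$$T_{\gamma,\alpha}(e)=\eta_\alpha\big(x^*+(I-\gamma G_S)e\big)-x^* .$$
*Then*
$$|e^+|\le\|I-\gamma G\|\,|e|+\alpha,\qquad |T_{\gamma,\alpha}(e)|\le\|I-\gamma G_S\|\,|e|+\alpha .$$
*If $e$ is supported in $S$ and $\alpha\ge|\gamma|\nu|e|$, then $e^+$ is supported in $S$ and equals $T_{\gamma,\alpha}(e)$.*

*Proof.* The inequalities follow from nonexpansiveness and $|\eta_\alpha(x^*)-x^*|\le\alpha$. For the last claim, a block $i\notin S$ of the argument of $\eta_\alpha$ equals $-\gamma G_{i,S}e$. Its norm is at most $|\gamma|\nu|e|\le\alpha$. ∎

We turn to the theorem. Constants $C,c$ may change from line to line and depend only on the quantities listed there. Fix $x^*$ with support $S$. Put
$$e_k=x^{(k)}-x^*,\qquad\lambda_k=\alpha_k/\gamma_k=(1-q^{K-k})\alpha_k .$$
Define the restricted sequence by $\bar e_0=-x^*$ and $\bar e_{k+1}=T_{\gamma_k,\alpha_k}(\bar e_k)$.

**Step 1: Stability.** We have
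$$\|I-\gamma_kG_S\|\le\gamma_k-1+\gamma_k\delta=\frac{\delta+q^{K-k}}{1-q^{K-k}}=:a_k .$$
Let $\beta=(\delta+\omega^p)/2$. Since $(\delta+q^j)/(1-q^j)\to\delta<\beta$, only finitely many $j\ge1$ give a value above $\beta$. Therefore, uniformly in $K$,
$$a_l\,a_{l+1}\cdots a_{k-1}\le C\beta^{k-l}\qquad(0\le l\le k\le K).\tag{7}$$
As $\beta<\omega$, $\alpha_k\le C\omega^k$ and $|\bar e_0|\le1$, Lemma 1 gives
$$|\bar e_k|\le C\omega^k\qquad(0\le k\le K).\tag{8}$$

**Step 2: Clean layers.** We show by induction that $e_k=\bar e_k$ and $\nu|e_k|\le\lambda_k$ for $0\le k<K-J$. If this holds at $k$, Lemma 1 gives $e_{k+1}=\bar e_{k+1}$ and
$$\nu|e_{k+1}|\le a_k\lambda_k+\nu\alpha_k=(\rho+q^{K-k})\alpha_k .\tag{9}$$

In case (I), if $K>J$ then $\lambda_0=1-\omega^K\ge\rho/\omega\ge\nu$, which starts the induction. The right side of (9) is $\rho\omega^k+\omega^K$. It is at most $\lambda_{k+1}=\omega^{k+1}-\omega^K$ exactly when $2\omega^{K-k-1}\le1-\rho/\omega$. This holds for $k+1<K-J$.

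In case (II), $\lambda_0\ge1-q>\nu$. Let $k\le K-2$ and $t=q^{k-K}\ge q^{-2}$. Then
$$\alpha_k=\omega^K(t^2+\kappa t),\qquad\lambda_{k+1}=\omega^K(qt+\kappa)(qt-1).$$
Since $\rho<q^2$, the difference between $\lambda_{k+1}$ and the right side of (9) is at least $\omega^K$ times
$$(qt+\kappa)(qt-1)-(q^2t+1)(t+\kappa)=\big(\kappa(q-q^2)-1-q\big)t-2\kappa=2\kappa(q^2t-1)\ge0 .$$

In both cases all layers up to $K-J$ are clean. Combining (8) with at most $J$ applications of the first inequality of Lemma 1 gives
$$|e_K|\le C\omega^K .\tag{10}$$

**Step 3: An approximate trajectory that ends at zero.** Let $\ell=1$ and $\varphi(\xi,\zeta)=1$ in case (I). Let $\ell=2$ and $\varphi(\xi,\zeta)=\xi+\kappa\zeta$ in case (II). Thus $q^\ell=\omega$. Put
$$\tilde r=r/\sqrt s,\qquad U(v)=\operatorname{sgn}(x^*+\tilde rv),\qquad N=\lfloor\ell p\rfloor .$$
For $|v|\le1/2$, every block of $x^*+\tilde rv$ in $S$ has norm at least $r/2$. The $j$-th derivative of $z\mapsto z/\|z\|$ has norm at most $C_j\|z\|^{-j}$, with $C_j$ independent of the dimension. Also $\|\tilde rv[i]\|\le r|v|$. Hence the $j$-th derivative of $U$ on $\{|v|\le1/2\}$ is bounded by $2^jC_j$ in the norm $|\cdot|$.

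On vector-valued polynomials $g(\xi,\zeta)$ define
$$\mathcal Lg=\frac{(q\xi-\zeta)\,g(q\xi,\zeta)-(\xi-\zeta)\,g(\xi,\zeta)}{\xi}+G_S\,g(\xi,\zeta).$$
On monomials,
$$\mathcal L(v\,\xi^i\zeta^j)=\big(G_S-I+q^{i+1}I\big)v\,\xi^i\zeta^j+(1-q^i)\,v\,\xi^{i-1}\zeta^{j+1},$$
where the last term vanishes for $i=0$. So $\mathcal L$ preserves the homogeneous polynomials of each degree and acts on them triangularly. For $i<N$ we have $q^{i+1}\ge\omega^p>\delta$, so the diagonal blocks have inverses of norm at most $1/(\omega^p-\delta)$. Hence $\mathcal L$ has a bounded inverse in every degree below $N$.

We choose $g$ of degree below $N$ such that all Taylor coefficients of degree below $N$ of
$$F(\xi,\zeta)=\mathcal Lg+\varphi(\xi,\zeta)\,U\big((q\xi-\zeta)\,g(q\xi,\zeta)\big)$$
vanish at the origin. This can be done degree by degree, because the part of degree $j$ of the second term involves only the parts of $g$ of degree below $j$. The coefficients of $g$ are bounded by $C$. By Taylor's theorem there is $c_1\in(0,1)$ such that, for $0\le\zeta\le\xi\le c_1$, the argument of $U$ has norm at most $1/2$ and
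$$|F(\xi,\zeta)|\le C\xi^N .\tag{11}$$

Now set
$$\xi_k=q^k\,\tilde r^{-1/\ell},\qquad\zeta=\xi_K,\qquad h_k=\tilde r\,(\xi_k-\zeta)\,g(\xi_k,\zeta).$$
Then $\gamma_k=\xi_k/(\xi_k-\zeta)$ and $\alpha_k=\tilde r\,\xi_k\varphi(\xi_k,\zeta)$. The essential point is that $h_K=0$. Multiplying the definition of $F$ by $\tilde r\xi_k$ gives, for $k<K$ with $\xi_k\le c_1$,
$$(I-\gamma_kG_S)h_k=h_{k+1}+\alpha_k\operatorname{sgn}(x^*+h_{k+1})-\tilde r\,\xi_kF(\xi_k,\zeta).\tag{12}$$

**Step 4: The restricted sequence follows this trajectory.** Suppose $\zeta\le c_1$, and let $k_0$ be the first index with $\xi_{k_0}\le c_1$. Since $\xi_0\ge1$, we have $\xi_{k_0}>qc_1$. Put $\Delta_k=|\bar e_k-h_k|/\tilde r$. By (8),
$$\Delta_{k_0}\le C\le C'\xi_{k_0}^{\ell p}.$$

For every $z$ without zero blocks, $\eta_\alpha(z+\alpha\operatorname{sgn}z)=z$. Apply this to $z=x^*+h_{k+1}$. Nonexpansiveness, (11) and (12) give
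$$\Delta_{k+1}\le a_k\Delta_k+C\xi_k^{N+1}\le a_k\Delta_k+C\xi_k^{\ell p}\qquad(k_0\le k<K).$$
The sequence $\xi_k^{\ell p}$ is geometric with ratio $\omega^p>\beta$. So (7) yields
$$\Delta_k\le C\xi_k^{\ell p}\qquad(k_0\le k\le K).\tag{13}$$
Since $h_K=0$ and $\zeta^\ell=\omega^K/\tilde r$, we obtain
$$|\bar e_K|\le C\omega^K(\omega^K/\tilde r)^{p-1}.\tag{14}$$

**Step 5: Conclusion.** In case (II) we already know that $e_K=\bar e_K$. We show the same in case (I) when $\zeta$ is small.

In that case $h_k=\lambda_kg(\xi_k,\zeta)$, and
$$g(0,0)=-(G_S-I+\omega I)^{-1}U(0),\qquad |g(0,0)|\le\frac1{\omega-\delta}.$$
For $\max\{0,K-J\}\le k<K$ we have $\xi_k\le\omega^{-J}\zeta$ and $\alpha_k\le\lambda_k/(1-\omega)$. If $\zeta\le\omega^Jc_1$, then (13) gives
$$\nu|\bar e_k|\le\Big(\frac\nu{\omega-\delta}+C\zeta+C\zeta^{p-1}\Big)\lambda_k .$$
Since $\nu<\omega-\delta$, there is $c_2\in(0,\omega^Jc_1]$ such that the right side is at most $\lambda_k$ whenever $\zeta\le c_2$. Lemma 1 then gives $e_K=\bar e_K$.

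In case (II) put $c_2=c_1$. In both cases (14) proves (5) for $\zeta\le c_2$, and (10) proves it for $\zeta>c_2$.

The first claim of (6) follows by letting $\omega^p$ decrease to $\delta$. For the second, let $0<\sigma<\min\{d,2p-2\}$. The norm of a block has density $dt^{d-1}$ on $[0,1]$, so $\mathbb E_S\,r^{-\sigma}\le sd/(d-\sigma)$. As $\min\{1,t\}^{2p-2}\le t^\sigma$, inequality (5) gives $R=O(\omega^{(2+\sigma)K})$. Optimizing over $\sigma$ and $p$ finishes the proof. ∎

## B Proof of Theorem 2

**Lemma 2.** *Let the last $J$ layers be as in Theorem 2, and let $0\le\tau\le1$. Suppose that $x^{(K)}=0$ whenever $x^*$ has a single nonzero block, of norm at most $\tau$. Then $R\ge c\,\tau^{d+2}$, with $c$ as in Theorem 2.*

*Proof.* We may assume $\tau>0$. If $J=0$, then $R\ge\int_0^\tau t^2\cdot dt^{d-1}\,\mathrm dt\ge\tau^{d+2}/3$.

Let $J\ge1$. We find a scale on which the last $J$ layers are almost linear. Put
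$$\Lambda=(1+\Gamma_0)^J,\qquad L=4J\Lambda n\sqrt d,\qquad t_l=\tau L^{-2l}.$$
The $J+1$ intervals $(t_l/L,\,t_lL)$, $0\le l\le J$, are disjoint. So one of them contains none of the last $J$ thresholds. Call the corresponding value $t$.

Let $x^*$ have one nonzero block, of norm at most $t$. By induction, the argument of the thresholding in the $j$-th of the last $J$ layers has norm at most $((1+\Gamma_0)^j-1)t\le Lt$. A threshold of size at least $Lt$ therefore returns zero. A threshold of size at most $t/L$ changes its argument by at most $\sqrt n\,t/L$.

Replace the thresholding operators of the first kind by the zero map, and those of the second kind by the identity. The output becomes $QDx^*$, for a matrix $Q$ independent of $x^*$, and
$$\|x^{(K+J)}-QDx^*\|\le\frac{J\Lambda\sqrt n\,t}{L}=\frac t{4\sqrt{nd}}.$$

Since $D$ has a nontrivial kernel, $\|QD-I\|_F\ge1$. So some block column $i$ of $QD-I$ has Frobenius norm at least $1/\sqrt n$. Take $S=\{i\}$ and condition on $t/2\le\|x^*\|\le t$, an event of probability at least $t^d/2$. The direction of the block is uniform, so the root mean square of $\|(QD-I)x^*\|$ is at least $t/(2\sqrt{nd})$. The root mean square error is thus at least $t/(4\sqrt{nd})$. Hence $R\ge t^{d+2}/(32nd)$, where $t\ge\tau L^{-2J}$. ∎

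**Part (a).** We may assume $\theta_0>0$. Put $t_k=(\theta_0/(1+\theta_0))^k$. We show for $k\le K$ that $x^{(k)}=0$ for all $x^*\in\mathcal X(t_k)$. This is clear for $k=0$.

Suppose it holds at some $k<K$. Fix $i$ and a unit vector $v\in\mathbb R^d$, and put $b=B_k[i]v$. Layer $k+1$ is clean, so $b^TDx^*\le\alpha_k$ for all $x^*\in\mathcal X(t_k)$ with $x^*[i]=0$. Maximizing over these signals gives $t_kH_i(b)\le\alpha_k$. For any $x^*\in\mathcal X(t_{k+1})$ it follows that
$$b^TDx^*\le t_{k+1}\big(\|D[i]^Tb\|+H_i(b)\big)\le t_{k+1}(1+1/\theta_0)H_i(b)\le\alpha_k .$$
Since $i$ and $v$ were arbitrary, $x^{(k+1)}=0$. Lemma 2 with $\tau=t_K$ proves (a).

**Part (b).** Put $\tau_0=(1-\delta)/\sqrt s$. Let $\tau_k$ be the minimum of $\tau_0$ and of the ratios $\alpha_j/|\gamma_j|$ with $j<k$ and $\gamma_j\ne0$.

Let $k\le K$, and suppose that $x^*\in\mathcal X(1)$ is supported in $S$ and that all blocks of $G_Sx^*$ have norm at most $\tau_k$. Then $x^{(k)}=0$. Indeed, if $x^{(j)}=0$ with $j<k$, then $x^{(j+1)}=\eta_{\alpha_j}(\gamma_jGx^*)$. Its blocks in $S$ vanish because $|\gamma_j|\tau_k\le\alpha_j$, and the others vanish because the layer is clean. In particular, Lemma 2 applies with $\tau=\tau_K$.

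To bound $\tau_K$, let $S,i,w$ attain $\theta$, let $k<K$, and take $x^*=\tau_kG_S^{-1}w$. Then $\|x^*\|\le\tau_k\sqrt s/(1-\delta)\le1$, so $x^{(k)}=0$. Since layer $k+1$ is clean,
$$\alpha_k\ge\|\gamma_kG_{i,S}x^*\|=|\gamma_k|\,\theta\,\tau_k .$$
Thus $\tau_{k+1}\ge\theta\tau_k$ and $\tau_K\ge\tau_0\theta^K$, which proves (b).

**Part (c).** Let $x^*$ have one nonzero block, of norm $t$. All layers are clean, so $x^{(k)}=(1-\epsilon_k/t)x^*$, where
$$\epsilon_0=t,\qquad\epsilon_{k+1}=\min\{t,\ (1-\gamma_k)\epsilon_k+\alpha_k\}.$$
Since $\alpha_k\ge\gamma_k\tau_K$, induction gives $\epsilon_K\ge\min\{t,\tau_K\}$. With probability at least $1/2$ we have $t\ge1/2$, and then $\epsilon_K\ge\tau_K/2$. Hence $R\ge\tau_K^2/8$. ∎

## C Proof of Theorem 3

Let $P$ be the orthogonal projection onto the row space of $D$, and let $P_0$ be its block diagonal part. The matrix $P_0$ is positive definite because each $D[i]$ is injective.

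For the closed-form weights, $D^TB[i]$ has the least Frobenius norm among the matrices with columns in the range of $P$ and with $i$-th block $I_d$. The $i$-th block column of $PP_0^{-1}$ is such a matrix, and it is orthogonal to the difference of any two of them. Hence
$$G=P_0^{-1}P .$$
Every $G_S$ is therefore similar to a symmetric matrix. Let $t_1,\dots,t_N\in[1-\delta,1+\delta]$ list the eigenvalues of all $G_S$ with $|S|\le s$.

In this appendix constants may depend on $D$, $s$ and $\varepsilon$. As before, $r$ is the smallest norm of a nonzero block of $x^*$.

**Lemma 3.** *There are $J_0$ and $M\ge1$ with the following property. For every $b>0$ there are $J_0$ ALBISTA layers, with step sizes in $(0,\Gamma]$ and thresholds at most $\Gamma b$, that act as follows on every $x^*\in\mathcal X(1)$ with $r\ge Mb$. If the incoming error $e$ is supported in the support $S$ of $x^*$ and $|e|\le b$, then the outgoing error $e'$ is supported in $S$ and $|e'|\le Mb^2/r$.*

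*Proof.* Put $\omega=(1+\rho)/2$ and $t_0=1-\omega<1-\delta$. For an integer $L$ to be chosen, use the step sizes
$$(\gamma_0,\dots,\gamma_{L+N})=(\underbrace{1,\dots,1}_{L},\ 1/t_1,\dots,1/t_N,\ 1/t_0)$$
and the thresholds $\alpha_j=\gamma_j\lambda_j$, where
$$\lambda_0=b,\qquad\lambda_{j+1}=(1-\gamma_jt_0)\lambda_j .$$
All step sizes are at most $1/t_0\le\Gamma$. We have $0<\lambda_j\le b$ for $j\le L+N$, and $\lambda_{L+N+1}=0$.

First freeze the directions at $u=\operatorname{sgn}(x^*)$, and consider
$$\hat e_0=e,\qquad\hat e_{j+1}=(I-\gamma_jG_S)\hat e_j-\alpha_ju .$$
Let $z=(G_S-t_0I)^{-1}u$, so that $|z|\le1/(\omega-\delta)$. Since $G_Sz=u+t_0z$, the vectors $f_j=\hat e_j+\lambda_jz$ satisfy
$$f_{j+1}=(I-\gamma_jG_S)f_j .$$
As $G_S$ is diagonalizable, $\prod_{i=1}^N(I-G_S/t_i)=0$. Thus $\hat e_{L+N+1}=f_{L+N+1}=0$.

Next we check the condition of Lemma 1 with a margin. Put $\sigma=\nu/(\omega-\delta)<1$. For $j\le L$ we have $\lambda_j=\omega^jb$, and induction gives $|\hat e_j|\le\lambda_j/(\omega-\delta)$. For $L\le j\le L+N$ we have $|f_j|\le C(\delta/\omega)^L\lambda_j$, with $C$ independent of $L$. We can therefore fix $L$ such that
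$$\nu|\hat e_j|\le\tfrac{1+\sigma}2\,\lambda_j\qquad(0\le j\le L+N).\tag{15}$$
With $L$ fixed, $|\hat e_j|\le Cb$ and $\lambda_j\ge b/C$ in this range.

Finally, let $e_j$ be the true errors, and let $b/r$ be sufficiently small. We claim that $e_j$ is supported in $S$ and that $|e_j-\hat e_j|\le C_jb^2/r$. This holds for $j=0$. If it holds at $j\le L+N$, then (15) gives $\nu|e_j|\le\lambda_j$, so $e_{j+1}=T_{\gamma_j,\alpha_j}(e_j)$. Put $v=(I-\gamma_jG_S)e_j$. Since $\|v\|+\alpha_j\le Cb\le r/2$, no block in $S$ is thresholded to zero, and
$$e_{j+1}=v-\alpha_j\operatorname{sgn}(x^*+v)=v-\alpha_ju+O(b^2/r).$$
This proves the claim at $j+1$. The lemma follows with $J_0=L+N+1$ and $M$ large enough. ∎

**Part (a).** Put $\chi=\varepsilon/d$, $l=\lceil d/(2\chi)\rceil$ and $J=lJ_0$. Take any ALBISTA network with $K$ clean layers and worst-case error $E$. If $E=0$ or $E>1$, append $J$ layers with $\gamma=\alpha=0$. Then $R\le E^2\le E^{d+2-\varepsilon}$.

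Otherwise, append the layers of Lemma 3 successively for $b_j=E^{1+j\chi}$, $j=0,\dots,l-1$. Put $r_0=ME^{1-\chi}$.

If $r\ge r_0$, then $r\ge Mb_j$ and $Mb_j^2/r\le b_jE^\chi=b_{j+1}$. So Lemma 3 applies $l$ times, and the final error has $|e|\le b_l\le E^{1+d/2}$.

If $r<r_0$, the first inequality of Lemma 1 bounds the final error by $CE$, because all added thresholds are at most $\Gamma E$. This case has probability at most $sr_0^d\le CE^{d-\varepsilon}$.

Together these give $R\le CE^{d+2-\varepsilon}$. Taking the infimum over the initial network proves (a).

**Part (b).** Let $e$ be supported in $S$ with $|S|\le s$, and suppose that $G_{i,S}e=0$ for all $i\notin S$. Then $Pe$ is supported in $S$, so $Pe=0$ by hypothesis. Thus $G_Se=0$ and $e=0$. By compactness there is $c_0>0$ with
$$\max_{i\notin S}\|G_{i,S}e\|\ge c_0\|e\|$$
for all $S$ with $|S|\le s$ and all $e$ supported in $S$.

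Take a network admissible for $\mathcal R_{K,J}$ and let $k<K$. Since $x^{(k)}$ and $x^{(k+1)}$ are supported in the support of $x^*$, we have $\alpha_k\ge c_0|\gamma_k|\,\|x^{(k)}-x^*\|$ for every $x^*\in\mathcal X(1)$. Hence $\alpha_k\ge c_0|\gamma_k|\,\mathcal E_k$.

Appending layers with $\gamma=\alpha=0$ shows that $\mathcal E_K\le\mathcal E_k\le\mathcal E_0=\sqrt s$. So the number $\tau_K$ of Appendix B satisfies
$$\tau_K\ge\min\{c_0,\ (1-\delta)/s\}\ \mathcal E_K .$$
Lemma 2 with $\tau=\tau_K$ and $\Gamma_0=1+\Gamma\|G\|$ proves (b). ∎

## D Proof of Theorem 4

For both choices of $B$ we have $G=\tilde G\otimes I_d$ with an $n\times n$ matrix $\tilde G$. The constants $\delta,\nu,\theta$ are those of $\tilde G$, so we may compute them with $d=1$. We first show that, in probability,
$$\delta\to0,\qquad\nu\le\rho_\infty+o(1),\qquad\max_{|S|=s,\ 1\notin S}\|G_{1,S}\|_1\ge\rho_\infty-o(1).\tag{16}$$

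Put $L=\log(n/s)$. Then $L\to\infty$, $\log n=o(sL)$, $sL=o(m)$ and $\binom ns\le e^{s(L+1)}$. Write the columns of $A$ as $a_j=g_j/\|g_j\|$. Gaussian concentration gives $\|g_j\|=(1+o(1))\sqrt m$ uniformly in $j$.

**The case $B=D$.** The singular values of an $m\times s$ standard Gaussian matrix lie within $\sqrt s+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ [5, Theorem II.13]. A union bound with $t=2\sqrt{sL}$ gives $\delta\to0$.

Given $g_i$, the numbers $a_i^Tg_j$, $j\ne i$, are independent standard Gaussians. Any fixed $s$ of them have Euclidean norm at most $\sqrt s+t$ with probability at least $1-e^{-t^2/2}$. Fix $\chi\in(0,1)$, and take $t^2=(2+\chi)sL$ in a union bound over $i$ and $S$. This gives $\nu\le\rho_\infty\sqrt{1+\chi/2}+o(1)$.

The number of $j\ne1$ with $|a_1^Tg_j|\ge\sqrt{(2-\chi)L}$ is binomial with mean at least $cs\,e^{\chi L/2}/\sqrt L$. It therefore exceeds $s$ with probability tending to one. Choosing $S$ among these indices gives $\|G_{1,S}\|_1\ge\rho_\infty\sqrt{1-\chi/2}-o(1)$. Since $\chi$ is arbitrary, (16) follows.

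**The closed-form weights.** By Appendix C,
$$G_{ij}=\frac{a_i^TVa_j}{a_i^TVa_i},\qquad V=\frac nm(AA^T)^{-1}.$$
The vectors $\sqrt m\,a_j$ are independent, centered, isotropic and uniformly subgaussian. So $\|\frac mnAA^T-I\|\le C\sqrt{m/n}$ with probability at least $1-2e^{-m}$ [16, Theorem 4.6.1]. Hence each principal submatrix of $G$ of size at most $s+1$ differs from that of $A^TA$ by $O(\sqrt{m/n})$ in norm. The three quantities in (16) change by $O(\sqrt{ms/n})=o(1)$, so (16) holds again.

**Conclusion.** Let $w$ be the sign vector of $G_{1,S}$. Since $\|G_S^{-1}-I\|\le\delta/(1-\delta)$,
$$\|G_{1,S}\|_1-\frac{\nu\delta}{1-\delta}\le\theta\le\frac\nu{1-\delta}.$$
With (16), this shows that $\theta$, $\nu$ and $\rho$ all tend to $\rho_\infty$ in probability.

Let $\omega=\rho_\infty+\varepsilon/2$. With probability tending to one, $\rho$ and $\theta$ are within $\varepsilon/4$ of $\rho_\infty$, and $\delta^2\le\omega^{d+2}$. We work on this event.

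If $\rho_\infty<1/9$, take $\varepsilon$ so small that $\omega<1/9$, and use case (II) of Theorem 1 with $J=0$. Otherwise use case (I) with $K+J$ layers, where $J$ is the number of $j\ge1$ with $2\omega^j>\varepsilon/(4\omega)$. This $J$ is at least the one in Theorem 1. For small $\varepsilon$ the step sizes are at most $1/(1-\omega)\le\Gamma$. In both cases (6) gives the upper bound on $\mathcal R_{K,J}$.

Theorem 2(b) gives the lower bound on $\mathcal R_{K,J}$, and Theorem 2(c) gives the claim on step sizes in $[0,1]$. Finally, $\mathcal E_K\le\sqrt s\,\rho^K$ by (3). By Appendix B, every ALBISTA network with $K$ clean layers maps a signal of norm $\tau_0\theta^K$ to zero, so $\mathcal E_K\ge\tau_0\theta^K$. ∎
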